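# Learning Skill Inventories with One Life: The Cost of Freezing and the Value of Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A skill inventory lets a hierarchical agent (i) freeze what it has learned and (ii) reuse one skill on many abstract transitions. However, when a single mistake ends the episode, each skill sees only the data that earlier skills let through. We determine what this costs for skills of VC dimension $d$. Without reuse, learning a corridor of $L$ transitions to failure probability $\epsilon$ takes $\Theta(dL^2/\epsilon)$ episodes, and freezing skills one at a time is optimal. With reuse, if each step has one safe action, the cost is $d\,(\sum_j\sqrt{L_j})^2/\epsilon$, where skill $j$ serves $L_j$ transitions. This holds for every ordering of the transitions. It is tight up to constants when usage is balanced, and up to powers of $\log L$ otherwise. For separate skills on any reversible abstract graph, packing numbers determine the cost up to logarithms.

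## 1 Introduction

The worker of Liu et al. (2020) rests on two design decisions. First, it freezes a skill once the skill is reliable. Second, it assigns the same skill to many transitions. The resulting usage histogram is very uneven: a few skills serve many transitions, while others serve very few. However, their analysis assumes a deterministic abstract MDP and charges each transition a fixed learning cost, so it cannot tell whether either decision saves samples.

We ask: *given the usage histogram of an inventory, how many episodes does the inventory take to learn?*

The answer is unclear even without reuse. A chain of $L$ skills needs error about $\epsilon/L$ per skill, so training them one at a time costs $dL^2/\epsilon$ episodes. This looks wasteful, since one episode can exercise all $L$ skills, and order $dL/\epsilon$ demonstrations would suffice. We show that no learner can recover the factor $L$.

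With reuse, the relevant quantity is

$$K=\Big(\sum_{j=1}^k\sqrt{L_j}\Big)^2 .$$

The best previous bound for $k$ skills is $\tilde O(dkL/\epsilon)$ (Čertík, 2026). We always have $K\le kL$, and for uneven histograms $K$ can be polynomially smaller. For even histograms, we remove all logarithmic factors.

## 2 Abstract MDPs with a Skill Inventory

An abstraction $\phi$ maps concrete states to a finite set $\Phi$. The learner is given:

- *Abstract graph*: directed transitions on $\Phi$, with a start state $s_0$. A *corridor* is a one-way path $s_0\to\dots\to s_L$.
- *Skill class* $\Pi$: functions from observations to actions in $\{0,1\}$, with finite VC dimension $d\ge1$.
- *Inventory* $\mathcal I$: an assignment of an index in $[k]$ to each transition. Index $j$ is used $L_j\ge1$ times.

The *world* is unknown. It consists of an initial distribution on $\phi^{-1}(s_0)$ and stochastic dynamics. A concrete state $x$ displays an observation $o(x,e)$ for each outgoing transition $e$. The agent picks a transition $e=(\phi(x),s')$ and an action. It then either lands in $\phi^{-1}(s')$ or dies, which ends the episode.

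We assume that perfect skills exist: there are $\pi_1^*,\dots,\pi_k^*\in\Pi$ such that the action $\pi^*_{\mathcal I(e)}(o(x,e))$ is never fatal. The world is *strict* if the other action is always fatal.

The learner runs $n$ finite episodes from the start. It sees the concrete states and may behave arbitrarily. It is then given a goal $g\in\Phi$ and one episode in which to reach it. Its *risk* is the failure probability, over both training and this last episode, for the worst goal.

## 3 Learning Separate Skills

Without reuse, we train along a spanning tree and freeze each skill in turn.

**Algorithm 1: Freeze** (spanning tree, budgets $m_e$)

1. For each tree transition $e$, parents first:
2. &emsp;Run $m_e$ episodes that follow the frozen skills to $e$ and take a uniformly random action there.
3. &emsp;For each attempt $(o,a)$ that is fatal at $e$, record the example $(o,1-a)$.
4. &emsp;Fit the one-inclusion predictor to these examples and freeze it.

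Line 3 uses only deaths, because in a non-strict world survival does not identify the perfect action. Freezing fixes the distribution of concrete states that reach $e$, so the abstraction need not be Markov.

## 4 Learning Shared Skills

A shared skill cannot be frozen at its first use, because later uses may present unfamiliar observations. We instead freeze the whole worker for rounds of varying length. Let $v(t)$ be the exponent of the largest power of two dividing $t$.

**Algorithm 2: Ruler** ($T$, round lengths $m_0,m_1,\dots$)

1. For $t=1,\dots,T$:
2. &emsp;Choose any worker $h_t\in\Pi^k$ that agrees with all safe actions revealed so far.
3. &emsp;Run $h_t$ for $m_{v(t)}$ episodes.
4. Return any worker $h_{T+1}\in\Pi^k$ that agrees with all the data.

Frequent short rounds extend the agent's reach. Rare long rounds protect the ground already gained. We run Ruler five times independently and take the majority action at each step.

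## 5 Formal Analysis

This section describes the guarantees and the intuition behind them. Appendix A contains the statements and proofs. Episode counts refer to $\epsilon$ below a small universal constant.

### 5.1 Optimality of Freezing

On a corridor without reuse, Freeze has risk at most $2dL^2/n$. For a product of $d$ threshold classes, no learner improves on its episode count by more than a constant (Proposition 1).

The phenomenon is not special to thresholds. Every fixed class needs $\Theta(L/\epsilon)$ episodes if its Littlestone dimension is finite, and $\Theta(L^2/\epsilon)$ otherwise. No intermediate rate occurs.

For intuition, give each episode a random difficulty. Suppose that it can pass a transition only if a harder episode has reached that transition before. Reaching $s_L$ then requires $L$ episodes of decreasing difficulty. Among $n$ random numbers, the longest decreasing subsequence has length about $2\sqrt n$.

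### 5.2 The Value of Reuse

In strict worlds, the cost of an inventory is $dK/\epsilon$, up to powers of $\log(2\max_jL_j/\min_jL_j)$ (Proposition 2).

Heuristically, waiting $w_j$ episodes at each use of skill $j$ leaves that skill with error $d/w_j$. Minimizing $\sum_jL_jw_j$ subject to $\sum_jd/w_j\le\epsilon$ gives $dK/\epsilon$. The table compares $K$ with the previous bound, up to constants.

| Inventory | $K$ | $kL$ |
|---|---|---|
| One skill | $L$ | $L$ |
| $k$ equally used skills | $kL$ | $kL$ |
| One common skill and $\sqrt L$ single-use skills | $L$ | $L^{3/2}$ |
| Power law $L_j=\lceil(k/j)^\alpha\rceil$, $1<\alpha<2$ | $L^{2/\alpha}$ | $L^{1+1/\alpha}$ |

Reuse must be nearly complete to change the exponent. If a tenth of the transitions have their own skills, then $K\ge L^2/100$.

### 5.3 Transfer to New Goals

Now let the abstract graph be reversible, with a separate skill for each transition. Let $N(\rho)$ be the largest number of abstract states at pairwise distance at least $\rho$. Preparing for every goal costs $(d/\epsilon)\max_\rho\rho^2N(\rho)$ episodes, up to the squared logarithm of the diameter (Proposition 3).

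A cubic grid of side $Z$ and fixed dimension $q$ has $N(\rho)=\Theta((Z/\rho)^q)$. In units of $d/\epsilon$, Proposition 3 then gives:

- $\Theta(|\Phi|^2)$ for $q=1$;
- between order $|\Phi|$ and order $|\Phi|\log^2|\Phi|$ for $q=2$;
- $\Theta(|\Phi|)$ for $q\ge3$.

Thus the polynomial penalty for chaining disappears exactly at dimension two, the case of bucketed screen coordinates.

## 6 Related Work

The closest work is Čertík (2026), who studies runs that stop at their first error. For a realizable class of VC dimension $D$ and sequences of length $L$, he proves an upper bound of $\tilde O(DL/\epsilon)$ and shows that some class requires $\Omega(DL/\epsilon)$. An inventory has $D=kd$, but that lower bound does not make a given inventory hard. Proposition 2 identifies which inventories are hard, and its case $k=1$ removes his logarithms in the realizable setting.

His analysis, like ours, advances a frontier along each sequence. He protects it with a depth-robust graph, whereas we use binary blocks. His learner is also proper and handles agnostic losses, which ours does not.

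With complete demonstrations, Li (2026) shows that $O(D/\epsilon)$ trajectories suffice at constant confidence, independently of $L$. For balanced inventories, doing without demonstrations therefore costs a factor of order $L$.

Several ingredients are borrowed. Freeze follows the pattern of forward training (Ross and Bagnell, 2010). Our voting lemma adapts the level-set argument of Aden-Ali et al. (2024), and the round lengths resemble the restart schedule of Luby et al. (1993). Slowly revealed thresholds appear in lower bounds for smoothed online learning (Block et al., 2024; Blanchard, 2024). There an adversary shifts the distribution, whereas our world is fixed. The intuition in Section 5.1 is patience sorting (Aldous and Diaconis, 1999).

## 7 Conclusion

Without reuse, freezing loses only a constant factor in the worst case. With reuse, the square roots of the usage counts determine the cost.

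These results are statistical and make no claim about running time. They assume two actions and a known inventory, and the upper bound for reuse assumes strictness. We leave open whether reuse helps equally when different safe actions lead to different concrete states. The logarithmic gaps for uneven inventories and planar grids also remain.

## References

- Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? arXiv:2403.08831, 2024.
- Aldous, D. and Diaconis, P. Longest increasing subsequences: From patience sorting to the Baik–Deift–Johansson theorem. *Bulletin of the AMS*, 1999.
- Blanchard, M. Agnostic smoothed online learning without knowledge of the base measure. arXiv:2410.05124, 2024.
- Block, A., Rakhlin, A., and Shetty, A. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.
- Čertík, M. Learning from first discrepancies with joint reset and pilot guarantees. arXiv:2611.13913, 2026.
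- Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- Li, Z. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Liu, E. Z., et al. Learning abstract models for strategic exploration and fast reward transfer. arXiv:2007.05896, 2020.
- Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Guarantees for Freezing and Reuse

**Notation.** We write $\mathcal R_n$ for the minimax risk over all worlds, and $\mathcal R_n^{\rm str}\le\mathcal R_n$ for the minimax risk over strict worlds. The letters $c,C$ denote positive universal constants, which may change between occurrences.

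A *shattered tree* is a complete binary tree of observations in which the actions along each path are realized by some skill. The Littlestone dimension $\ell\le\infty$ of $\Pi$ is the supremum of the depths of such trees.

The class $\Pi_d$ consists of the maps $(i,x)\mapsto\mathbf 1[x>\tau_i]$ on $[d]\times[0,1]$, for $\tau\in[0,1]^d$. It has VC dimension $d$. By bisection, each of its $d$ coordinates has shattered trees of every depth.

**Assumptions.** We use the model of Section 2, the usual measurability conventions, and three standard facts.

1. From $J\ge0$ i.i.d. realizable examples, the one-inclusion predictor has expected error at most $d/(J+1)$ (Haussler et al., 1994).
2. Some deterministic online learner makes at most $\ell$ mistakes on every realizable sequence (Littlestone, 1988).
3. A set family of VC dimension at most $V$, where $V\ge1$, has at most $(eu/V)^V$ traces on $u\ge V$ points. For any $u$ points $z_i$ and independent uniform signs $\varsigma_i$, it satisfies $\mathbb E\sup_E|\sum_i\varsigma_i\mathbf 1_E(z_i)|\le C\sqrt{Vu}$ (Vershynin, 2018, Section 8.3).

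**Main results.**

**Proposition 1 (freezing).** *On a corridor with $k=L$, every class $\Pi$ satisfies*

$$c\min\Big\{1,\frac{L\min(\ell,L)}n\Big\}\le\mathcal R_n\le\frac{L\min(\ell,2dL)}n .$$

*Freeze attains $2dL^2/n$. For $\Pi_d$, we have $\mathcal R_n^{\rm str}\ge c\min\{1,dL^2/n\}$.*

**Proposition 2 (reuse).** *Fix any inventory on a corridor. Let $L_{\max},L_{\min}$ be its extreme usage counts and let $\lambda=1+\lfloor\log_2(L_{\max}/L_{\min})\rfloor$. Then*

$$c\min\Big\{1,\frac{dK}{\lambda^2n}\Big\}\le\mathcal R_n^{\rm str}\le C\lambda^7\frac{dK}n .$$

*The upper bound holds for every $\Pi$, and the lower bound for $\Pi_d$.*

**Proposition 3 (all goals).** *Let the abstract graph be connected and reversible, with diameter $\Delta\ge1$ and a separate skill per directed transition. Put $\Gamma=\sum_{j=0}^{\lfloor\log_2\Delta\rfloor}2^j\sqrt{N(2^j)}$. Then*

$$c\min\Big\{1,\frac dn\max_{\rho\in[\Delta]}\rho^2N(\rho)\Big\}\le\mathcal R_n\le\frac{8d\,\Gamma^2}n .$$

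*The upper bound holds for every $\Pi$, and the lower bound for $\Pi_d$.*

The upper bounds rest on three lemmas.

**Lemma 1.** *Freeze fails to reach $g$ with probability at most $\sum_e2d/(m_e+1)$, summed over the tree path to $g$.*

In a strict corridor, let $P$ be the law of the *record* $z=((o_1,y_1),\dots,(o_L,y_L))$ of observations and actions under the perfect skills. A worker *errs on* $z$ if it disagrees with some $y_i$. Running a fixed worker amounts to drawing $z\sim P$ and revealing it up to and including the first error.

**Lemma 2.** *Give the skills integer weights $w_j\ge1$ with $\min_jw_j=1$. Let $W=\sum_jL_jw_j$ and $k_v=\#\{j:w_j<2^{v+1}\}$, and let $T\ge2W$ be a power of two. For every fixed set $B$ of records, Ruler satisfies*

$$\mathbb E\,P(z\in B:h_{T+1}\text{ errs on }z)\le\xi\sqrt{P(B)},\qquad \xi=C\sum_{v=0}^{\log_2T}(v+1)^{3/2}\sqrt{\frac{dk_v}{m_v}} .$$

**Lemma 3.** *If a random worker satisfies the inequality of Lemma 2 for every $B$, then the majority of five independent copies has risk at most $30\xi^2$.*

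The lower bounds share one construction. A *gauntlet* with parameters $(r,b,M)$ has $r$ tests and a collection of *secrets*, which are independent uniform bit strings. Test $i$ uses secret $\sigma(i)$, and no secret is used by more than $b$ tests.

Each *visit* to the gauntlet draws a fresh difficulty $U$ uniformly from $\{0,\dots,M-1\}$. In that visit:

- Test $i$ has *depth* $U+i$. Its safe action is bit $U+i$ of its secret, and the other action is fatal.
- Its observation is the node of a fixed shattered tree reached by following the preceding bits of that secret.
- It is displayed only after tests $1,\dots,i-1$ have been passed.

A visit *clears* the gauntlet if it passes all $r$ tests. By shattering, one skill answers all tests that use a given secret. If $b=1$, the first $i-1$ bits of secret $\sigma(i)$ are never tested. We skip them when descending the tree, so a tree of depth $M$ suffices.

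**Lemma 4.** *Let $1\le M\le\lceil r/2\rceil$ and $m=\max\{1,\lfloor Mr/(180b)\rfloor\}$, so that $m\ge Mr/(360b)$. For any learner, the probability that one of the first $m$ visits clears the gauntlet is at most $1/2$.*

A *placement* attaches the tests of several gauntlets to transitions so that:

- (a) tests on transitions with the same inventory index use the same secret;
- (b) an episode visits each gauntlet at most once, and cannot begin a new visit before clearing the current one;
- (c) each gauntlet guards a goal that cannot be reached without clearing it.

**Lemma 5.** *Suppose that $G$ gauntlets with the parameters of Lemma 4 have a placement. If $\Pi$ has the required shattered tree, then $\mathcal R_n\ge\frac14\min\{1,Gm/(4n)\}$. For $\Pi_d$, we have $\mathcal R_n^{\rm str}\ge\frac14\min\{1,dGm/(4n)\}$.*

We first derive the propositions from the lemmas.

*Proof of Proposition 1.* Lemma 1 with $m_e=\lfloor n/L\rfloor$ gives $2dL^2/n$.

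For the bound $\ell L/n$, run the learner of Fact 2 at each transition and feed it only its fatal attempts. Each death supplies a correct label on which that learner erred, so there are at most $\ell L$ deaths. Return the worker of a uniformly random training episode.

For the lower bounds, place one gauntlet along the corridor, with $r=L$, $b=1$ and $M=\min(\ell,\lceil L/2\rceil)$. Then $m\ge L\min(\ell,L)/720$, and Lemma 5 applies. For $\Pi_d$ we have $\ell=\infty$. ∎

*Proof of Proposition 2.* Let $S=\sqrt K$ and $\kappa=S/\sqrt{L_{\max}}$. Choose $w_j=\lceil\sqrt{L_{\max}/L_j}\rceil$, and let $T$ be the least power of two that is at least $2W$. Then

$$T\le8S\sqrt{L_{\max}},\qquad\sum_j1/w_j\le\kappa,\qquad\max_jw_j\le2^\lambda .$$

The last two bounds give $k_v\le2\kappa\,2^{\min(v,\lambda)}$. For an integer $\bar m\ge1$, set

$$m_v=\bar m\,2^{\min(v,\lambda)}(v+1)^6 .$$

Since $\sum_v(v+1)^{-3/2}<\infty$, Lemmas 2 and 3 give risk at most $Cd\kappa/\bar m$.

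At most $T/2^v$ rounds have $v(t)=v$, so the five runs use at most $C_0T\bar m\lambda^7$ episodes for a universal $C_0$. Take $\bar m=\lfloor n/(C_0T\lambda^7)\rfloor$ and use $\kappa T\le8K$. If this floor is zero, the claimed bound is trivial because $T\le8K$.

For the lower bound, split the skills into at most $\lambda$ groups, each with usage counts in an interval $[b/2,b)$. Some group has $\sum\sqrt{L_j}\ge S/\lambda$. The number of transitions that it serves is

$$r=\sum L_j\ge\sqrt{b/2}\;S/\lambda .$$

Place one gauntlet on these transitions, in corridor order, with one secret per skill and $M=\lceil r/2\rceil$. Then $m\ge r^2/(720b)\ge K/(1440\lambda^2)$, and Lemma 5 applies. ∎

*Proof of Proposition 3.* Grow a tree from $s_0$ in stages $j=\lfloor\log_2\Delta\rfloor,\dots,0$. At stage $j$, take a maximal set of states at pairwise distance at least $2^j$. Attach its members along a breadth-first forest rooted at the current tree. The final tree spans $\Phi$.

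Before stage $j$, every state is within distance $2^{j+1}$ of the tree. Hence the stage adds at most $2^{j+1}N(2^j)$ transitions, and at most $2^{j+1}$ of them lie on any path from the root.

Give each such transition the budget $\lfloor n/(2\Gamma\sqrt{N(2^j)})\rfloor$. The budgets sum to at most $n$. By Lemma 1, the risk is at most

$$\sum_j2^{j+1}\cdot\frac{4d\,\Gamma\sqrt{N(2^j)}}n=\frac{8d\,\Gamma^2}n .$$

For the lower bound, first let $\rho\ge5$ and put $r=\lfloor(\rho-1)/4\rfloor\ge\rho/8$. Take $N(\rho)\ge2$ goals at pairwise distance at least $\rho$. Their balls of radius $2r$ are disjoint. Discard the goal at distance less than $r$ from $s_0$, if there is one.

In the ball around a remaining goal $g$, define the *level* of $s$ as $|\mathrm{dist}(s,g)-r|$. A visit begins when the episode first stands on level $0$. After that, its first attempt to move from level $i-1$ to level $i$ is test $i$, which has its own secret.

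Reaching $g$ from $s_0$ requires crossing level $0$. From there, both reaching $g$ and leaving the ball require reaching level $r$. This is therefore a placement with $G\ge N(\rho)/2$ and $b=1$. Apply Lemma 5 with $M=\lceil r/2\rceil$.

For $\rho\le4$ we have $\rho^2N(\rho)\le16|\Phi|$. Guard every $g\ne s_0$ by a gauntlet with $r=b=M=1$, visited at the episode's first attempt to enter $g$. Its observation does not depend on the secret, so displaying it before that attempt is harmless. Apply Lemma 5 with $G=|\Phi|-1$. ∎

**Proofs.** It remains to establish the five lemmas.

*Proof of Lemma 1.* Fix $e$ and condition on the skills upstream of it. Let $\mu$ be the sub-probability law of the concrete state in which they arrive at $e$. Let $\omega(x)$ be the probability that the action opposite to the perfect one is fatal at $x$. Put $Z=\int\omega\,d\mu$. If $Z=0$, no skill dies at $e$, so assume $Z>0$.

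The number $J$ of examples is $\mathrm{Binomial}(m_e,Z/2)$. Given $J$, they are correctly labeled i.i.d. draws from the law induced by $\omega\,d\mu/Z$. The probability that a skill dies at $e$ is $Z$ times its error under this law. By Fact 1, its expectation is at most

$$Z\,\mathbb E\frac d{J+1}\le\frac{Zd}{(m_e+1)Z/2}=\frac{2d}{m_e+1}.$$

Summing along the path proves the lemma. ∎

*Proof of Lemma 2.* We track how far learning has progressed on each record.

**The frontier.** Replace position $i$ of the corridor by $w_{\mathcal I(i)}$ consecutive *slots*, numbered $1,\dots,W$ overall. Slots above $W$ belong to no position.

Fix a record $z$. Let $f_t$ be the last slot of the first position at which $h_t$ errs, with $f_t=\infty$ if there is none. Write $t^-=t-2^{v(t)}$ and define

$$q_0=0,\qquad q_t=\max\{q_{t^-},\ \min(q_{t-1}+1,f_t)\}.$$

Let $A(t)=\{t,t^-,t^{--},\dots\}\setminus\{0\}$, with $A(0)=\emptyset$. By definition, $q$ is monotone along each such chain. Since $t^-\in A(t-1)\cup\{0\}$, we get $q_{t^-}\le q_{t-1}$, and hence

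$$q_t\le q_{t-1}+1. \tag{1}$$

The *block* $Q_t=(q_{t^-},q_t]$ therefore has at most $2^{v(t)}$ slots. The blocks $Q_s$ for $s\in A(t)$ partition $(0,q_t]$. If $Q_t$ is nonempty then $q_t\le f_t$, so running $h_t$ on $z$ reveals every position that meets $Q_t$.

Say that round $s$ *covers* position $i$ on $z$ if $Q_s$ contains a slot of $i$ and $w_{\mathcal I(i)}<2^{v(s)+1}$.

If all slots of $i$ are at most $q_t$, then some $s\in A(t)$ covers $i$. Indeed, the blocks of this chain that meet $i$ have distinct exponents $v(s)$. Their total size is thus less than $2^{v(s)+1}$ for the largest exponent, and it is at least $w_{\mathcal I(i)}$.

**Errors at covered positions.** For a worker $h$, let $E_s(h)$ be the set of records on which $h$ errs at a position covered by round $s$. Condition on $h_1,\dots,h_s$ and write $v=v(s)$. The family $\{E_s(h)\}_h$ is then fixed, and the $m_v$ records of round $s$ are i.i.d. from $P$.

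Each record has at most $2^v$ covered positions. They involve only the $k_v$ skills of weight below $2^{v+1}$, whose joint VC dimension is at most $V=dk_v$. If the family shatters $u\ge V$ records, Fact 3 gives $2^u\le(eu2^v/V)^V$. Its VC dimension is therefore at most $Cdk_v(v+1)$.

For $t>s$, the worker $h_t$ agrees with everything revealed in round $s$. So none of that round's records lies in $E_s(h_t)$. Apply symmetrization, and then Fact 3 to those records that lie in $B$. Their expected number is $m_vP(B)$, so Jensen's inequality gives

$$\mathbb E\max_{t>s}P(B\cap E_s(h_t))\le\eta_v:=C\sqrt{P(B)\,dk_v(v+1)/m_v}. \tag{2}$$

**Progress of the frontier.** Let $\delta_t=q_{t-1}+1-q_t\ge0$, so that $\sum_{t\le T}\delta_t=T-q_T$.

Suppose $\delta_t>0$. Then $f_t\le q_{t-1}$, so some $s\in A(t-1)$ covers the first error of $h_t$. For this $s$ we have $z\in E_s(h_t)$ and $q_t\ge f_t>q_{s^-}$.

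The condition $s\in A(t-1)$ means that $s<t\le s+2^{v(s)}$. By (1),

$$\delta_t\le q_{t-1}-q_{s^-}\le t-1-s^-<2^{v(s)+1}.$$

Also, $q_t\ge q_{t^-}$ and (1) give $\delta_t\le2^{v(t)}$. Therefore

$$\delta_t\le\sum_{s\in A(t-1)}\min\{2^{v(t)},2^{v(s)+1}\}\;\mathbf 1[z\in E_s(h_t)].$$

Fix $s$ with $v(s)=v$. The coefficients for $s<t<s+2^v$ sum to $v2^{v-1}$, and the coefficient for $t=s+2^v$ is at most $2^{v+1}$. There are at most $T/2^{v+1}$ such $s<T$. By (2),

$$\mathbb E\int_B(T-q_T)\,dP\le T\sum_v(v/4+1)\,\eta_v .$$

If $q_T<W$, then $T-q_T>T/2$. By Markov's inequality, the expected mass of such records in $B$ is at most $\sum_v(v/2+2)\eta_v$.

If $q_T\ge W$, then round $T$ covers every position, because $T^-=0$. By (2), errors of $h_{T+1}$ on these records contribute at most $\eta_{\log_2T}$. Adding the two contributions proves the lemma. ∎

*Proof of Lemma 3.* Let $p(z)$ be the probability that the random worker errs on $z$. The set $B=\{p\ge\tau\}$ is deterministic, so $\tau P(B)\le\xi\sqrt{P(B)}$. Thus $P(p\ge\tau)\le\xi^2/\tau^2$, and

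$$\int p^3\,dP=\int_0^13\tau^2P(p\ge\tau)\,d\tau\le3\xi^2 .$$

If the majority errs on $z$, then at least three of the five workers err on $z$. By independence, this has probability at most $10p(z)^3$. ∎

*Proof of Lemma 4.* Let $D_j$ be the greatest depth at which a test of secret $j$ has been displayed, or $-\infty$ if there is none. Given the history, all deeper bits are independent and uniform. Put $\gamma=3/2$ and $\Psi=\sum_j\gamma^{D_j}$, which is initially zero.

Consider one visit, with the $D_j$ evaluated at its start. Call test $i$ *fresh* if $U+i>D_{\sigma(i)}$. Depths increase within a visit, so an attempt at a fresh test succeeds with conditional probability $1/2$. Only displayed fresh tests increase $\Psi$, and test $i$ adds at most $\gamma^{U+i}$.

Given the history and $U$, split the fresh tests into maximal runs of consecutive indices. In a run starting at $i$, test $i+a$ is displayed with probability at most $2^{-a}$. The expected contribution of the run is thus at most

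$$\gamma^{U+i}\sum_{a\ge0}(\gamma/2)^a=4\gamma^{U+i}.$$

A run starts at $i$ only if $i=1$ or $U+i-1\le D_{\sigma(i-1)}$. Averaging over $U$ and using $\sum_{a\le D}\gamma^a=3\gamma^D$, the expected increase of $\Psi$ is at most

$$\frac{12\gamma^M}M+\frac{18}M\sum_{i=2}^r\gamma^{D_{\sigma(i-1)}}\le\frac{18b}M\,(\Psi+\gamma^M).$$

Hence $\mathbb E\Psi\le\gamma^Me^{18bm/M}$ after $m$ visits, where $\Psi$ stays constant if the visits stop earlier. Clearing the gauntlet forces $\Psi\ge\gamma^r$, so it has probability at most $\gamma^{M-r}e^{18bm/M}$.

If $Mr\ge180b$, then $r\ge19$, and this bound is at most $\gamma^{(1-r)/2}e^{r/10}<1/2$. Otherwise $m=1$. Every test of the first visit is fresh, so the probability is at most $2^{-r}\le1/2$. ∎

*Proof of Lemma 5.* We give the argument for $\Pi_d$. Make $d$ independent copies of each gauntlet, one in each coordinate of $\Pi_d$. Let $p=\min\{1,dGm/(4n)\}$.

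With probability $p$, the initial state marks the episode as *hard* and selects a uniform coordinate, whose copies are then active. Other episodes contain no tests. Every step that is not a test displays $(1,0)$, where all skills choose action $0$, and only that action is safe.

The concrete state stores the mark, the coordinate, the current difficulty and the progress through the gauntlets. For each value of the secrets this defines a strict world, which has perfect skills by (a).

For each of the $dG$ copies, let $F$ be the event that its first $m$ visits all occur during training and none clears it. By (b), a hard episode contains at most one visit that does not clear. Summing over copies gives $m\sum\Pr(F)\le np$. The average of $\Pr(F)$ is therefore at most $1/4$.

Choose the final goal uniformly among the guarded goals. Condition on this goal, and on the final episode being hard with a given coordinate. By (c), success requires clearing the corresponding copy. In that case, either one of its first $m$ visits clears it or $F$ occurs. By Lemma 4, success has probability at most $1/2+\Pr(F)$.

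Averaged over secrets, goals and coordinates, the failure probability is thus at least $p/4$. Some fixed choice of secrets and goal attains this bound.

For a general class $\Pi$, use one copy of each gauntlet and make both actions safe outside tests. The same argument applies with $d$ replaced by $1$. ∎
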